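# Priors for Removing the Bias of the Posterior Mean to All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A suitable prior removes the term of order $n^{-1}$ from the bias of the posterior mean. We derive closed-form conditions for removing each further term in an exponential family, and solve them completely when there is one parameter. For every smooth estimand and every fixed smooth prior, the bias has exact order $n^{-1}$, $n^{-2}$, $n^{-3}$ or $n^{-5}$, or it decreases faster than every power of $n$. A prior that removes the first term also removes the second if and only if it is conjugate. For estimands that are not affine in the mean, all terms can be removed only when the variance function is a polynomial of degree at most three. Without any smoothness assumption, we also list all one-parameter exponential families, estimands and priors for which the posterior mean is exactly unbiased at infinitely many sample sizes.

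*Keywords*: Bias reduction, Conjugate priors, Cubic variance functions, Exponential families, Unbiased Bayes estimators

## 1 Introduction

When little prior information is available, a prior is often chosen for the sampling properties of the resulting estimator. Unbiasedness is a delicate requirement of this kind. Under a proper prior and finite second moments, a posterior mean can be unbiased only if it has zero Bayes risk (Blackwell and Girshick, 1954). Yet several familiar unbiased estimators are posterior means under improper priors.

One line of work asks for approximate unbiasedness. Hartigan (1965) found the priors that remove the term of order $n^{-1}$ from the bias of a Bayes estimator, and Firth (1993) treated the posterior mode. Miyata and Yanagimoto (2024) related these priors to moment matching priors, and showed that the squared Jeffreys prior works for the canonical parameter of an exponential family. Sakai, Matsuda and Kubokawa (2024) gave a criterion for the existence of such priors, and Yano (2026) gave a geometric formulation. All of these conditions concern the term of order $n^{-1}$.

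Another line asks for exact unbiasedness; see Bickel and Mallows (1988), Consonni and Veronese (1993), and Noorbaloochi and Meeden (2015). The closest work is Meng and Zaslavsky (2002), who constructed priors with an unbiased posterior mean in many common models and studied their uniqueness.

To our knowledge, two basic questions have remained open even in one-parameter exponential families. How small can a fixed prior make the bias? Which posterior means remain exactly unbiased as the sample grows? We answer both. Three known classes emerge from the bias equations: the conjugate priors of Diaconis and Ylvisaker (1979), the quadratic families of Morris (1982), and the cubic families of Letac and Mora (1990).

Section 2 states the theorems and Section 3 discusses their consequences. Sections 4 and 5 treat general and specific families, and Section 6 describes what remains open. The proofs are in the Appendices.

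## 2 Main results

Let $X_1,\dots,X_n$ be independent with distribution
$$P_\theta(dx)=\exp\{\theta^\top x-\psi(\theta)\}\,\nu(dx),\qquad x\in\mathbb R^d,\quad\theta\in\Theta .$$
Here $\nu$ is not concentrated on a hyperplane, and $\Theta\ne\emptyset$ is the interior of the natural parameter space. Put
$$\mu=\nabla\psi,\quad M=\mu(\Theta),\quad V=\nabla^2\psi,\quad S_n=\sum_{i=1}^nX_i,\quad \bar X_n=S_n/n,\quad \ell_x(\theta)=\theta^\top x-\psi(\theta).$$
A function on $\Theta$ is also regarded as a function on $M$. In particular, $V$ is the variance function. When $d=1$, a prime denotes $d/d\mu$, and $D=d/d\theta=V\,d/d\mu$.

The prior $\Pi$ is a nonzero measure on $\Theta$. It may be improper, and it does not depend on $n$. The posterior mean of a real estimand $f$ is $\hat f_n=\hat f_n(\bar X_n)$, where
$$\hat f_n(x)=\frac{\int f e^{n\ell_x}\,d\Pi}{\int e^{n\ell_x}\,d\Pi}.$$
It is said to exist when both integrals converge absolutely. We use two conditions.

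**(A)** For every $x\in M$, there is an $n$ such that $\int(1+|f|)e^{n\ell_x}\,d\Pi<\infty$.

**(S)** $\Pi(d\theta)=\pi(\theta)\,d\theta$ with $\pi>0$, and $\pi$ and $f$ are infinitely differentiable.

Under (A) and (S), for any compact neighborhood $K\subset M$ of $\mu(\theta)$, there is an asymptotic expansion
$$E_\theta\big[\{\hat f_n-f(\theta)\}\,1\{\bar X_n\in K\}\big]\sim\sum_{j\ge1}\frac{B_j(\theta)}{n^j}. \tag{1}$$
The discarded event has exponentially small probability, and the $B_j$ do not depend on $K$. The indicator can be dropped if, for example, $E_\theta\hat f_n^2$ grows at most polynomially.

**Definition 1.** The *order* $r$ of the pair $(\pi,f)$ is the smallest $j$ with $B_j\not\equiv0$. We put $r=\infty$ if there is no such $j$.

To compute the order, define
$$z(\theta,v)=\int_0^1\nabla\psi(\theta+\sigma v)\,d\sigma .$$
When $d=1$, this is the slope of a chord of $\psi$. Since $z(\theta,0)=\mu(\theta)$, we can use $(z,v)$ as coordinates for small $v$. Define functions $H_\alpha$ on $M$ by the Taylor expansion in $v$, at fixed $z$,
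$$H(z,v):=\frac{\pi(\theta)\{f(\theta+v)-f(\theta)\}}{\det(\partial z/\partial\theta)}\sim\sum_{|\alpha|\ge1}H_\alpha(z)\,v^\alpha . \tag{2}$$
This change of variables is a form of the Kuranishi trick, which Berman, Berndtsson and Sjöstrand (2008) used to expand Bergman kernels.

**Theorem 1.** *Assume (A) and (S), and let $j\ge1$. If $B_i\equiv0$ for all $i<j$, then*
$$B_j=(-1)^{j+1}\,\frac{\det V}{\pi}\sum_{|\alpha|=j}\partial^\alpha H_\alpha(\mu). \tag{3}$$
*Hence $r>k$ if and only if $\sum_{|\alpha|=j}\partial^\alpha H_\alpha\equiv0$ for $j=1,\dots,k$.*

The equation for $j=1$ is Hartigan's condition. For $d=1$, the whole infinite system can be solved. We call a prior *conjugate*, whether or not it is proper, if
$$\pi(\theta)\propto\exp\{a\theta-b\psi(\theta)\}\qquad\text{for some }a,b\in\mathbb R. \tag{4}$$
Put $u=D\log\pi$. Then (4) means that $u=a-b\mu$.

**Theorem 2.** *Let $d=1$, assume (A) and (S), and let $f$ be nonconstant.*

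1. *$r\ge2$ if and only if $\pi f'$ is constant. In that case $B_2=\frac12Vf'u''$.*
2. *$r\ge3$ if and only if, in addition, $\pi$ is conjugate. In that case $B_3=-\frac1{12}Vf'\,(uV''''+2u'V''')$.*
3. *$r\ge4$ if and only if, in addition, $u^2V'''$ is constant. In that case $r\ge5$.*
4. *$r\ge6$ if and only if $\pi f'$ is constant, $\pi$ has the form (4), and one of the following holds:*
   - *(I) $a=b=0$;*
   - *(II) $b=0$ and $V$ is a polynomial of degree at most three;*
   - *(III) $V$ is a polynomial of degree at most two.*

   *In each of these cases $r=\infty$.*

Thus $r\in\{1,2,3,5,\infty\}$. All five values occur; examples with $r>1$ are given in Section 5.

We turn to exact unbiasedness. The posterior may be improper at extreme samples, as happens with Haldane's prior when no successes are observed. The next definition allows any convention at those samples.

**Definition 2.** The posterior mean is *exactly unbiased at $n$* if some unbiased estimator of $f$ on $\Theta$ coincides with $\hat f_n$ at almost every sample of size $n$ for which $\hat f_n$ exists.

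**Theorem 3.** *Let $d=1$. Let $\Pi$ be any nonzero measure and $f$ any nonconstant Borel function satisfying (A). The following are equivalent.*

1. *The posterior mean is exactly unbiased at infinitely many $n$.*
2. *It is exactly unbiased at all sufficiently large $n$.*
3. *$\Pi$ has a density of the form (4), $f$ is smooth with $f'\propto1/\pi$, and one of the following holds after an affine transformation of the observations:*
   - *(a) the natural parameter space is open, and $a=b=0$;*
   - *(b) the family is normal or generalized hyperbolic secant;*
   - *(c) the family is gamma with known shape, and $a\le0$;*
   - *(d) the family is Poisson or negative binomial on $\{0,1,\dots\}$, and $a\in\{0,-1,-2,\dots\}$;*
   - *(e) the family is binomial with success probability $p$, and $f'\propto p^j(1-p)^k$ for integers $j,k\ge0$.*

Many individual entries are classical. Case (a) is the integration by parts of Diaconis and Ylvisaker (1979), and Meng and Zaslavsky (2002) give further examples. The new point is that the list is complete.

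## 3 Implications

### 3.1 A frequentist characterization of conjugate priors

When $f$ is a parametrization, the condition $\pi\propto1/|f'|$ says that the prior density of $f$ is its Fisher information. This is the bias reduction prior of Hartigan (1965) and of Miyata and Yanagimoto (2024, Corollary 1). For this prior $u=-Vf''/f'$. Theorem 2 therefore gives the best order available to a fixed smooth prior directly from the model and the parametrization.

**Corollary 1.** *In a one-parameter exponential family, a smooth positive prior density is conjugate if and only if $r\ge3$ for some smooth nonconstant $f$ satisfying (A).*

Diaconis and Ylvisaker characterized these priors by linearity of a posterior expectation. Corollary 1 characterizes them by bias under repeated sampling.

### 3.2 Quadratic and cubic variance functions

Morris (1982) proved that the families with $\deg V\le2$ are the affine images of the six types in Theorem 3(b)–(e). Letac and Mora (1990) proved that there are six further types with $\deg V=3$, among them the inverse Gaussian family. After an affine transformation, each of the latter is supported in $[0,\infty)$ and has $M=(0,\infty)$.

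**Corollary 2.** *A one-parameter exponential family admits a pair of order at least six, with $f$ not affine in $\mu$, if and only if it is of one of these twelve types.*

Case (III) is suggested by Diaconis, Khare and Saloff-Coste (2008), who diagonalized the operator $f\mapsto E_\theta\hat f_n$ on polynomials for quadratic families with conjugate priors. We know of no precedent for the cubic case (II). There the bias vanishes to all orders, although by Theorem 3 the posterior mean is not exactly unbiased at any large $n$ when $a\neq0$.

### 3.3 Role of propriety

If the posterior must be proper for almost every sample, the list in Theorem 3 shrinks to three cases: case (b), case (c) with $a=0$, and case (a) when $\nu$ has no atom at an endpoint of its convex support.

Even the prior can be proper. For $N(\theta,1)$ observations and the standard normal prior, the posterior mean of $f(\theta)=\int_0^\theta e^{t^2/2}dt$ is exactly unbiased. The classical impossibility result does not apply, because $f$ has no prior mean.

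## 4 Examples of general families

### 4.1 The canonical parameter in any dimension

Theorem 1 gives the next bias term under the squared Jeffreys prior studied by Miyata and Yanagimoto (2024).

**Corollary 3.** *Let $\pi=\det V$ and $f=\theta_i$, and assume (A). Then $B_1=0$ and*
$$B_2=\frac12\,\frac{\partial}{\partial\mu_i}\sum_{k,l}\frac{\partial^2V_{kl}}{\partial\mu_k\,\partial\mu_l}.$$
*If every entry of $V$ is a polynomial in $\mu$ of degree at most two, then $r=\infty$.*

The last assertion covers the multinomial, negative multinomial and Wishart families.

### 4.2 Powers of the Jeffreys prior

Let $d=1$, $\pi=V^c$ with $c\ne0$, and $f'=V^{-c}$, and assume (A). The choice $c=1/2$ gives the Jeffreys prior and the variance-stabilizing parameter, and $c=1$ gives the canonical parameter. Here $u=cV'$, so $B_2=\frac c2V^{1-c}V'''$. The order is infinite in the six families of Morris and equals two in every other family.

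## 5 Examples of specific families

### 5.1 Binomial distribution and logistic regression

For Bernoulli observations, the squared Jeffreys prior is uniform in $p$. The posterior mean of the log odds is $\sum_{i\le S_n}i^{-1}-\sum_{i\le n-S_n}i^{-1}$. Since $E\sum_{i\le S_n}i^{-1}=\sum_{i\le n}\{1-(1-p)^i\}/i$, its bias is
$$\sum_{i>n}\frac{(1-p)^i-p^i}{i},$$
which is exponentially small. By comparison, Firth's estimator $\log\{(S_n+\frac12)/(n-S_n+\frac12)\}$ has leading bias $(2p-1)/\{24n^2p^2(1-p)^2\}$.

Now consider logistic regression with one coefficient and nonzero covariate values $x_1,\dots,x_m$, each replicated $n$ times. By Section 4.2, the order under the squared Jeffreys prior is two unless the sufficient statistic is an affine image of a binomial variable. That requires
$$\prod_i(1+e^{|x_i|\theta})=(1+ce^{w\theta})^k\qquad\text{for some } c,w>0 \text{ and integer } k .$$
Comparing the smallest positive exponents gives $w=\min|x_i|$. Comparing the complex zeros nearest the real axis gives $w=\max|x_i|$. Hence $r=\infty$ if all $|x_i|$ are equal, and $r=2$ otherwise.

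### 5.2 Classical unbiased estimators

The following minimum variance unbiased estimators appear in Theorem 3. In the table, $\Phi$ is the standard normal distribution function.

| Family | Estimand | Prior | Estimator |
|---|---|---|---|
| $N(\theta,1)$ | $\Phi(\theta)$ | $e^{\theta^2/2}d\theta$ | $\Phi\big(\bar X_n\sqrt{n/(n-1)}\big)$ |
| Exponential with rate $\lambda$ | $e^{-c\lambda}$, $c>0$ | $\lambda^{-2}e^{c\lambda}d\lambda$ | $(1-c/S_n)_+^{n-1}$ |
| Poisson with mean $\lambda$ | $e^{-\lambda}$ | $\lambda^{-1}e^{\lambda}d\lambda$ | $(1-1/n)^{S_n}$ |
| Geometric | $p$ | $p^{-2}(1-p)^{-1}dp$ | $(n-1)/(n+S_n-1)$ |

### 5.3 Inverse Gaussian distribution

Here $V=\mu^3$, $\theta=-1/(2\mu^2)$ and $\psi=-1/\mu$. Take a conjugate prior and $f'=1/\pi=\exp\{a/(2\mu^2)-b/\mu\}$. Theorem 2 gives $B_3=b\mu^3f'$. The order is three if $b\ne0$ and infinite if $b=0$.

### 5.4 A family with order five

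Let $X=1+\sum_{k\ge1}kN_k$, where the $N_k$ are independent Poisson variables with means $e^{k\theta}/(k\cdot k!)$. Then $\mu=\exp(e^\theta)$ and $V=\mu\log\mu$. Take $\pi=e^{-\psi}$ and $f'=e^\psi$. We have $u^2V'''=-1$, and none of (I)–(III) holds. Hence $r=5$.

### 5.5 A two-parameter family

Let $Y$ be exponential with rate $\lambda$. Given $Y$, let $Z$ be gamma with shape $Y+\frac12$ and rate $\rho$. Then $(Y,Z)$ follows an exponential family with $\theta=(\log\rho-\lambda,-\rho)$. Its variance function is not polynomial, since $V_{12}=\mu_1^2\mu_2/(\mu_1+\frac12)$.

The squared Jeffreys prior is $d\mu_1d\mu_2$. For $n\ge3$, integrating first over $\mu_2$ and then over $\mu_1$ shows that the marginal density of $S_n=(s_1,s_2)$ is
$$\frac1{s_1+n/2-1}\left\{\frac{s_1}{(n-1)(n-2)}+\frac1{2(n-1)}\right\}=\frac1{(n-1)(n-2)}.$$
Because it is constant, the posterior mean of $\theta$ is $-\nabla\log h(S_n)$, where $h(s)\propto s_1^{n-1}s_2^{s_1+n/2-1}/\Gamma(s_1+n/2)$ is the base density. As $h$ vanishes on the boundary of the quadrant, integration by parts shows that this estimator is exactly unbiased.

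## 6 Concluding Remarks

In a one-parameter exponential family, the first five bias coefficients decide whether all of them vanish, and the exactly unbiased posterior means form an explicit list.

Theorem 1 holds in every dimension, but we have classified its solutions only for $d=1$. Section 5.5 shows that a multivariate classification must go beyond polynomial variance functions, even for the canonical parameter. We have also not treated models outside exponential families, where Pitman's estimator of location is a further unbiased posterior mean.

## Appendix A. The derivation of the bias equations

We begin with two consequences of (A) that hold for any $\Pi$.

Let $K\subset M$ be compact. Each $\ell_x$ is bounded above, and the integral in (A) is convex in $x$. Hence that integral is bounded on $K$ for some $n$. Suppose that $\theta_*(x)$ stays in a compact subset of $\Theta$, and that $\ell_x\le\ell_x(\theta_*(x))-c$ on a set $\Omega_x$, where $c>0$ is fixed. Then
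$$\sup_{x\in K}\int_{\Omega_x}(1+|f|)\,e^{n\{\ell_x-\ell_x(\theta_*(x))\}}\,d\Pi=O(e^{-cn}). \tag{5}$$
Also, Fubini's theorem gives, for $k\in C_c^\infty(M)$ and large $n$,
$$\int E_\theta\big[k(\bar X_n)\{\hat f_n-f(\theta)\}\big]\,\Pi(d\theta)=0. \tag{6}$$

Now assume (S) and put $\epsilon=1/n$. By strict concavity, (5) applies with $\theta_*(x)$ the maximizer of $\ell_x$ and $\Omega_x$ the complement of a small ball around it. Laplace's method then gives
$$\hat f_n(x)\sim\delta(x):=\sum_{j\ge0}\epsilon^j\delta_j(x),$$
uniformly on compact subsets of $M$, with smooth $\delta_j$ and $\delta_0=f$.

The central moment $m_\alpha=E_\theta(\bar X_n-\mu)^\alpha$ is a polynomial in $\epsilon$ divisible by $\epsilon^{\lceil|\alpha|/2\rceil}$. For smooth $g$, define the formal series in $\epsilon$
$$\mathcal Pg=\sum_\alpha \frac{m_\alpha}{\alpha!}\,\partial^\alpha g(\mu).$$
Taylor's theorem gives $E_\theta g(\bar X_n)\sim\mathcal Pg$, locally uniformly in $\theta$, for $g\in C_c^\infty(M)$. This proves (1), with $B:=\sum_j\epsilon^jB_j=\mathcal P\delta-f$.

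**Lemma 1.** *For smooth $g$ and $k$, as formal series in $\epsilon$,*
$$\mathcal P[gk](\theta)=\sum_\alpha\frac{\epsilon^{|\alpha|}}{\alpha!}\,\partial_v^\alpha\Big[(\mathcal Pg)(\theta+v)\,(\partial^\alpha k)(z(\theta,v))\Big]_{v=0}. \tag{7}$$

*Proof.* On both sides, each coefficient is a bilinear form in finitely many derivatives of $g$ and $k$ at $\mu$. Linear combinations of exponentials realize any finite set of derivatives. So it suffices to take $g=e^{\eta^\top x}$ and $k=e^{\xi^\top x}$.

The moment generating function of $\bar X_n$ gives
$$\mathcal P[e^{\xi^\top x}](\theta)=\exp\big[\{\psi(\theta+\epsilon\xi)-\psi(\theta)\}/\epsilon\big]=\exp\{\xi^\top z(\theta,\epsilon\xi)\}.$$
By Taylor's formula in $v$, the right side of (7) is $(\mathcal Pg)(\theta+\epsilon\xi)\exp\{\xi^\top z(\theta,\epsilon\xi)\}$. The two exponents add up to $\{\psi(\theta+\epsilon\xi+\epsilon\eta)-\psi(\theta)\}/\epsilon$, which is the exponent on the left. $\square$

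**Proof of Theorem 1.** Fix $k\in C_c^\infty(M)$, and let $L\subset\Theta$ be a compact neighborhood of $\mu^{-1}(\operatorname{supp}k)$. By (5), uniformly for $x\in\operatorname{supp}k$,
$$\int_{\Theta\setminus L}(1+|f|)\,\pi e^{n\ell_x}d\theta\le Ce^{-c'n}\int_L\pi e^{n\ell_x}d\theta$$
for some $c'>0$. Moreover, $\hat f_n$ is bounded on $\operatorname{supp}k$. Integrating over the sample shows that $\Theta\setminus L$ contributes $O(e^{-c'n})$ to (6). Therefore
$$\int_L\pi\,\{\mathcal P[\delta k]-f\,\mathcal Pk\}\,d\theta=0$$
as a formal series. Applying Lemma 1 with $g=\delta$ and with $g=1$, we obtain
$$\sum_\alpha\frac{\epsilon^{|\alpha|}}{\alpha!}\,\partial_v^\alpha\bigg[\int_L\pi(\theta)\{f(\theta+v)-f(\theta)+B(\theta+v)\}\,(\partial^\alpha k)(z(\theta,v))\,d\theta\bigg]_{v=0}=0 .$$

For small $v$, the integrand vanishes near the boundary of $L$. The map $\theta\mapsto z(\theta,v)$ is the gradient of a convex function with positive definite Hessian, so we may change variables from $\theta$ to $z$. If $B=\epsilon^jB_j+\cdots$, the coefficient of $\epsilon^j$ is
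$$\int\frac{\pi}{\det V}\,B_j\,k\,d\mu+\sum_{|\alpha|=j}\int H_\alpha\,\partial^\alpha k\,dz=0 .$$
Since $k$ is arbitrary, integration by parts gives (3). $\square$

## Appendix B. The classification of the orders

This appendix proves Theorem 2. For $d=1$, we have $\partial z/\partial\theta=\{\mu(\theta+v)-\mu(\theta)\}/v$. Thus $H=vG$, where
$$G(z,v)=\pi(\theta)\,\frac{f(\theta+v)-f(\theta)}{\mu(\theta+v)-\mu(\theta)}\sim\sum_{j\ge0}G_j(z)v^j .$$
By Theorem 1, $r>k$ if and only if $G_j$ is a polynomial of degree at most $j$ for every $j<k$. In that case
$$B_{k+1}=(-1)^k(V/\pi)\,G_k^{(k+1)}. \tag{8}$$

**Step 1: the first two orders.** Since $G_0=\pi f'$, we have $r\ge2$ exactly when $\pi f'$ is constant. The constant is nonzero, so we rescale $f$ and assume from now on that $\pi f'=1$. Then
$$G=\int_\theta^{\theta+v}\frac{\pi(\theta)}{\pi(\tau)}\,d\mu(\tau)\bigg/\int_\theta^{\theta+v}d\mu(\tau). \tag{9}$$
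Hence $G_1=-u/2$ and $B_2=\frac12Vf'u''$. This vanishes identically exactly when $u=a-b\mu$. We assume this in what follows.

**Step 2: a symmetry.** For a conjugate prior, $\pi(\theta+v)/\pi(\theta)=e^{vu(z)}$. Put
$$\tilde G=Ge^{vu(z)/2}=\sqrt{\pi(\theta)\pi(\theta+v)}\;\frac{f(\theta+v)-f(\theta)}{\mu(\theta+v)-\mu(\theta)} .$$
The coefficient of $v^j$ in $e^{\pm vu(z)/2}$ is a polynomial of degree at most $j$. Therefore the criterion above and formula (8) remain valid with $\tilde G$ in place of $G$.

The exchange $(\theta,v)\mapsto(\theta+v,-v)$ preserves both $z$ and $\tilde G$. Hence $\tilde G$ is even in $v$. In particular $\tilde G_3=0$, so $r\ge4$ implies $r\ge5$.

**Step 3: the coefficients $\tilde G_2$ and $\tilde G_4$.** Let $\eta=v/2$ and $t=\theta+\eta$. For $|\tau|\le\eta$, let $q(\tau)$ be the height of the chord above the graph of $\psi$ at $t+\tau$. Let $\langle\cdot\rangle$ denote the average over $[-\eta,\eta]$ with weight $D^2\psi(t+\tau)$. Then
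$$\tilde G=\big\langle\exp\{-u(z)\tau-bq(\tau)\}\big\rangle .$$

Write $D^{i+2}\psi(t)=Vr_i$, with $V$ and its derivatives evaluated at $\mu(t)$. Then
$$r_1=V',\qquad r_2=V'^2+VV'',\qquad r_3=V'^3+4VV'V''+V^2V''',$$
$$q=\tfrac12V(\eta^2-\tau^2)+\tfrac16Vr_1\tau(\eta^2-\tau^2)+\tfrac1{24}Vr_2(\eta^4-\tau^4)+O(\eta^5).$$
The weight is proportional to $1+r_1\tau+r_2\tau^2/2+r_3\tau^3/6+\cdots$. Up to errors $O(\eta^5)$,
$$\begin{aligned}
\langle\tau\rangle&=\tfrac13r_1\eta^2+\big(\tfrac1{30}r_3-\tfrac1{18}r_1r_2\big)\eta^4,&\qquad\langle q\rangle&=\tfrac13V\eta^2+\tfrac1{90}V(r_2+2r_1^2)\eta^4,\\
\langle\tau^2\rangle&=\tfrac13\eta^2+\tfrac2{45}r_2\eta^4,&\langle\tau q\rangle&=\tfrac4{45}Vr_1\eta^4,\\
\langle\tau^3\rangle&=\tfrac15r_1\eta^4,&\langle q^2\rangle&=\tfrac2{15}V^2\eta^4,\\
\langle\tau^4\rangle&=\tfrac15\eta^4,&\langle\tau^2q\rangle&=\tfrac1{15}V\eta^4 .
\end{aligned}$$

Finally, $\mu(t)=z-\frac16VV'\eta^2+O(\eta^4)$. Moving the argument from $\mu(t)$ to $z$ therefore adds $\frac1{18}VV'(uV''+bV')\eta^4$ to the expansion of $\tilde G$. With $Q=uV'+bV$, and all functions now evaluated at $z$, we obtain
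$$\tilde G_2=-\tfrac1{12}Q+\tfrac1{24}u^2, \tag{10}$$
$$\begin{aligned}1440\,\tilde G_4={}&(2V'^2-3u^2)Q-uV(2V'V''+3VV''')-bV^2V''\\&+2u^2(V'^2+VV'')+8buVV'+6b^2V^2+\tfrac34u^4 .\end{aligned} \tag{11}$$

Since $Q'''=uV''''+2u'V'''$, (8) and (10) give the formula for $B_3$. Also $(u^2V''')'=uQ'''$, and $u$ either vanishes identically or has at most one zero. This completes parts 2 and 3.

**Step 4: the case of order five.** Suppose that $u^2V'''$ is constant and none of (I)–(III) holds. Then $b\ne0$ and the constant is nonzero. Translate the observations so that $u=-bz$. Then $0\notin M$ and
$$V=cz\log|z|+c_2z^2+c_1z+c_0,\qquad c\ne0 .$$
It follows that $Q=b(c_0-cz-c_2z^2)$, $V''=c/z+2c_2$ and $V'''=-c/z^2$.

The right side of (11) is thus a polynomial in $\log|z|$ with rational functions as coefficients. The coefficient of $(\log|z|)^2$ is
$$c^2\big\{2Q+bz^2V''+3bz^3V'''+(2-8+6)b^2z^2\big\}=2bc^2(c_0-2cz)\not\equiv0 .$$
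The logarithm is transcendental over the rational functions. Hence $\tilde G_4$ is not a polynomial, and $r=5$.

**Step 5: cases (I)–(III) have infinite order.** Put $y=vz=\psi(\theta+v)-\psi(\theta)$. It suffices to show that $G$ agrees with a function of $(v,y)$ that is analytic at the origin, for then $\deg G_j\le j$ for all $j$. In case (I), $G=1$.

For the other cases, let $R(t,w)$ be a quadratic form, and let $w(\sigma)$ solve
$$\dot w=R(t,w),\qquad w(0)=w_0,\qquad0\le\sigma\le1 .$$
The solution is analytic in $(t,w_0)$ near the origin. Put
$$I(\sigma)=\int_0^\sigma w,\qquad e(\sigma)=\exp\int_0^\sigma\partial_wR(t,w),\qquad\rho=R(t,w_0).$$
Then $\dot w=\rho\,e$, and $e\equiv1$ when $(t,w_0)=0$. Since $I(1)=w_0+O(t^2+w_0^2)$, the pair $(t,I(1))$ is also an analytic coordinate system at the origin.

*Case (III).* Take $t=v$ and $w(\sigma)=v\mu(\theta+\sigma v)$. Then $\dot w=v^2V(w/v)$ is a quadratic form in $(v,w)$, and $I(1)=y$. By (9),
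$$G=\int_0^1e(\sigma)\exp\{-av\sigma+bI(\sigma)\}\,d\sigma\bigg/\int_0^1e(\sigma)\,d\sigma ,$$
which is analytic.

*Case (II).* We may assume $\deg V=3$. Translate a real root of the polynomial to zero, so that $V=c_1\mu+c_2\mu^2+c_3\mu^3$ and $0\notin M$. Now $\psi$ is strictly monotone, and we define $\tau(\sigma)$ by $\psi(\tau)=\psi(\theta)+\sigma y$. Take $t=y$ and $w=\dot\tau=y/\mu(\tau)$. Then
$$\dot w=-(c_1w^2+c_2yw+c_3y^2),\qquad I(\sigma)=\tau-\theta,\qquad I(1)=v .$$
Write $w_1=w(1)$. From (9) and an integration by parts,
$$G=\frac{\int_0^1\exp(-aI)\,d(1/w)}{1/w_1-1/w_0}=\frac{w_0\exp\{-aI(1)\}-w_1+aw_0w_1\int_0^1\exp(-aI)\,d\sigma}{w_0-w_1}.$$
In the last fraction, substitute $w(\sigma)=w_0+\rho\int_0^\sigma e$ and treat $\rho$ as a third independent variable. At $\rho=0$, the numerator equals
$$w_0\exp(-aw_0)-w_0+aw_0^2\int_0^1\exp(-aw_0\sigma)\,d\sigma=0 .$$
So the numerator is $\rho$ times an analytic function. The denominator is $-\rho\int_0^1e$. Cancelling $\rho$ shows that $G$ is analytic. $\square$

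## Appendix C. The classification of the exactly unbiased posterior means

This appendix proves Theorem 3. The implication from 2 to 1 is trivial.

### C.1 Exact unbiasedness forces smoothness

**Lemma 2.** *Under statement 1 of Theorem 3, condition (S) holds and $r=\infty$.*

*Proof.* Throughout, $n$ runs over the given infinite set. Let $T_n$ be the unbiased estimator in Definition 2. By conditioning, we may assume that it is a function of $S_n$. Fix one such sample size $m$. Then $f=E_\theta T_m$ is analytic, and completeness gives $T_n=E[T_m\mid S_n]$ for $n\ge m$. In particular, $E_\theta|T_n|\le E_\theta|T_m|$.

Let $K$ be a neighborhood of $\mu(\theta)$. On each of the two tails outside $K$, we have $dP_\theta^n/dP_{\theta'}^n\le e^{-cn}$ for a suitable $\theta'$ near $\theta$. Hence
$$E_\theta\big[(1+|T_n|)\,1\{\bar X_n\notin K\}\big]=O(e^{-cn}). \tag{12}$$

Take $k\in C_c^\infty(M)$ and multiply (6) by $n$. Choose $\theta_2<\theta_3$ with $\mu(\theta_2)>\max\operatorname{supp}k$. By (5) with $\theta_*=\theta_2$, the range $\theta\ge\theta_3$ contributes at most $Cne^{-cn}E_{\theta_2}(1+|T_m|)$. The left tail is handled in the same way.

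On the remaining compact interval, put $R_n=(S_n-S_m)/n$, which is independent of $T_m$. The integrand equals
$$E_\theta\big[\{T_m-f(\theta)\}\;n\{k(R_n+S_m/n)-k(R_n)\}\big].$$
It is bounded by $\|k'\|_\infty E_\theta|(T_m-f)S_m|$, which is locally bounded in $\theta$. It converges to $k'(\mu)E_\theta[(T_m-f)S_m]=k'(\mu)Df$. By (A), $\Pi$ is finite on compact sets. Dominated convergence gives $\int k'(\mu)\,Df\,d\Pi=0$ for all $k$. Therefore
$$Df(\theta)\,\Pi(d\theta)=c_0V\,d\theta$$
for some constant $c_0$.

Suppose that $c_0=0$. Then $\Pi$ is concentrated on the zeros of $Df$, so it has an isolated atom $\theta_0$. By (5) with $\theta_*=\theta_0$, we have $\hat f_n(x)\to f(\theta_0)$ uniformly for $x$ near $\mu(\theta_0)$. With (12), this gives $f(\theta)=E_\theta T_n\to f(\theta_0)$ for all $\theta$ near $\theta_0$. This is impossible for a nonconstant analytic function.

Thus $c_0\ne0$. The function $Df$ has no zero, because $1/|Df|$ is not integrable near a zero. Hence $\pi=c_0/f'$ is positive and analytic. By (12), the left side of (1) is exponentially small along the given sample sizes, so all $B_j$ vanish. $\square$

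### C.2 Necessity of the list

By Lemma 2 and Theorem 2, the prior is conjugate, we may assume $f'=1/\pi$, and one of (I)–(III) holds.

*The flat prior.* If $a=b=0$, we may take $f=\mu$. For $x$ in the interior of the convex support, the posterior mean exists and
$$n\{\hat f_n(x)-x\}\int e^{n\ell_x}d\theta=-\big[e^{n\ell_x(\theta)}\big]_{\inf\Theta}^{\sup\Theta}.$$
At an atom that is an endpoint of the convex support, the posterior is improper.

If the natural parameter space is open, the boundary term vanishes. This proves that (a) is sufficient. Otherwise the support is unbounded, and the boundary term vanishes for at most one $x$. Completeness forces $T_n=\bar X_n$, so exact unbiasedness fails.

*Cubic families.* Let $\deg V=3$ and $b=0$. By the theorem of Letac and Mora quoted in Section 3.2, we may assume $X\ge0$ and $M=(0,\infty)$. As $\mu\to\infty$, the parameter $\theta$ increases to a finite limit, which we take to be $0$. Moreover, $\mu\asymp|\theta|^{-1/2}$, $\psi$ stays bounded, and $f\asymp\mu$.

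Fix a large $n$ and let $s\to\infty$. The numerator of $\hat f_n(s/n)$ is $O(s^{-1/2})$, and the denominator has exact order $s^{-1}$. So $|T_n|\le C\sqrt{S_n}$ when $S_n$ exceeds some $s_0$. The contribution of $\{S_n\le s_0\}$ to $E_\theta|T_n|$ stays bounded as $\theta\uparrow0$. By Jensen's inequality, $E_\theta|T_n|=O(\sqrt\mu)$, which contradicts $f\asymp\mu$.

*Quadratic families.* We use Morris's list. Case (b) imposes no restriction.

In the gamma family, put $\lambda=-\theta$. The expectation of any integrable estimator grows at most polynomially as $\lambda\to\infty$. If $a>0$, then $|f|$ grows exponentially. Hence $a\le0$.

In the Poisson and negative binomial families, an expectation is analytic in $\mu$ at $0$. But $f'$ is $\mu^{-a}$ times a nonvanishing analytic function. Hence $-a$ is a nonnegative integer.

In the binomial family, $f$ must be a polynomial in $p$, which gives (e).

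### C.3 Sufficiency of (b)–(e)

Let $n$ be large.

*Normal family.* Take unit variance and put $\rho=n/(n+b)$. Let $\tilde\theta$ be a draw from the posterior, with the data drawn from $P_\theta$. Then $E_\theta\hat f_n=Ef(\tilde\theta)$, and $\tilde\theta$ is normal with mean $(n\theta+a)/(n+b)$ and variance $\sigma^2=(2n+b)/(n+b)^2$.

If $b=0$ and $a\ne0$, take $f=e^{-a\theta}$. The normal moment generating function gives $Ef(\tilde\theta)=f(\theta)$.

If $b\ne0$, translate so that $a=0$, and take $f$ odd with $f'=e^{b\theta^2/2}$. Since $1-b\sigma^2=\rho^2$, a Gaussian integral gives $D\,Ef(\tilde\theta)=\rho\,Ee^{b\tilde\theta^2/2}=e^{b\theta^2/2}$. Both $Ef(\tilde\theta)$ and $f$ vanish at $\theta=0$, so they are equal.

*Gamma family.* Let $S_n$ have shape $N$ and rate $\lambda$. The prior is $\lambda^\beta e^{c\lambda}d\lambda$, where $c=-a\ge0$ and $\beta\in\mathbb R$. We may take $df/d\lambda=-\lambda^{-2-\beta}e^{-c\lambda}$.

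If $c=0$, a posterior draw has the law of $\lambda Y_1/Y_2$, where $Y_1$ and $Y_2$ are independent standard gamma variables with shapes $N+\beta+1$ and $N$. Unbiasedness follows from $E(Y_1/Y_2)^{-1-\beta}=1$, or from $E\log(Y_1/Y_2)=0$ when $\beta=-1$.

If $c>0$, normalize $f$ to vanish at $\lambda=\infty$. Let $T(s)$ be the posterior mean given $S_n=s>c$, and put $T(s)=0$ for $s\le c$. Then $T$ is continuous, and for $s>c$,
$$\frac{dT}{ds}=\frac{\Gamma(N)}{\Gamma(N+\beta+1)}\,\frac{(s-c)^{N+\beta}}{s^N},\qquad P(S_n>s)=\int_\lambda^\infty\frac{s^Nl^{N-1}e^{-ls}}{\Gamma(N)}\,dl .$$
Multiplying these and integrating over $s$ gives $ET(S_n)=\int_\lambda^\infty l^{-2-\beta}e^{-cl}dl=f$.

*Poisson, negative binomial and binomial families.* We use the classical relation between conjugate distribution functions and tail probabilities, as in Altham (1969). Here $V=\mu+\gamma\mu^2$, with $\gamma=0$, $\gamma>0$ and $\gamma=-1/m$ respectively, where $m$ is the number of trials. Normalize so that $e^\theta=\mu/(1+\gamma\mu)$ and $\psi=0$ at $\mu=0$. Then $V=e^{\theta+2\gamma\psi}$. Put
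$$h_t(s)=\frac{t(t+\gamma)\cdots\{t+(s-1)\gamma\}}{s!},\qquad p_t(s)=h_t(s)e^{s\theta-t\psi},$$
with $h_t(s)=0$ for $s<0$. Then $p_n$ is the probability function of $S_n$. Differentiation gives
$$\frac d{d\mu}\Big\{1-\sum_{i\le s}p_t(i)\Big\}=t\,p_{t+\gamma}(s). \tag{13}$$

By (13), whenever the posterior given $S_n=s$ is proper, its distribution function in $\mu$ is
$$1-\sum_{i<s+a}p_{n+b+\gamma}(i).$$
In cases (d) and (e), when the posterior is improper, this expression describes a point mass at an endpoint of $M$. Let $T(s)$ be the mean of $f$ under this distribution. Then $T(0)=f|_{\mu=0}$. For each $s$ that is not the largest value of $S_n$, (13) gives $\int_M np_{n+\gamma}(s)\,d\mu=1$, and so
$$T(s+1)-T(s)=\int_M f'\,p_{n+b+\gamma}(s+a)\,d\mu=\frac{h_{n+b+\gamma}(s+a)}{n\,h_{n+\gamma}(s)}\ge0 .$$
Multiply by $P(S_n>s)=\int_0^\mu np_{n+\gamma}(s)\,d\mu$ and sum over $s$. In cases (d) and (e), the values $s+a$ cover the support of $p_{n+b+\gamma}$. Hence
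$$ET(S_n)-T(0)=\int_0^\mu f'\sum_sp_{n+b+\gamma}(s+a)\,d\mu=f-f|_{\mu=0}.$$

*Generalized hyperbolic secant family.* Here $\Theta$ is the interval around $0$ on which $\cos\theta>0$, and $n\psi=-N\log\cos\theta$ with $N$ proportional to $n$. The prior is $e^{a\theta}\cos^\beta\theta$, and we may take $Df=e^{-a\theta}\cos^{-2-\beta}\theta$. For the contours $\mathcal C=\Theta$ and $\mathcal C=i\mathbb R$, put
$$J_{\mathcal C}(s,K)=\int_{\mathcal C}e^{s\theta}\cos^K\theta\,d\theta,\qquad F_{\mathcal C}(s,K)=\frac1{J_{\mathcal C}(s,K)}\int_{\mathcal C}f(\theta)e^{s\theta}\cos^K\theta\,d\theta .$$
The exponent $K$ is large and positive on $\Theta$, and large and negative on $i\mathbb R$.

The posterior mean given $S_n=s$ is $F_\Theta(s+a,N+\beta)$. The function $f\cos^{-N}$ is holomorphic on $\Theta+i\mathbb R$ and decays exponentially on vertical lines, locally uniformly. Fourier inversion and a shift of contour therefore show that $F_{i\mathbb R}(-S_n,-N)$ is unbiased for $f$. We prove that the two estimators are equal.

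On either contour,
$$D\big[e^{s\theta}\cos^K\theta\,(s+K\tan\theta)\big]=e^{s\theta}\big\{(s^2+K^2)\cos^K\theta-K(K-1)\cos^{K-2}\theta\big\}.$$
Integrate this against $1$ and against $f$, and use $\int_{\mathcal C}e^{s\theta}\cos^K\theta\tan\theta\,d\theta=(s/K)J_{\mathcal C}(s,K)$. With $K^*=K-2-\beta$, we get
$$F_{\mathcal C}(s,K)-F_{\mathcal C}(s,K-2)=-\frac{\{sK^*+(s-a)K\}\,J_{\mathcal C}(s-a,K^*)}{K^*(s^2+K^2)\,J_{\mathcal C}(s,K)} .$$

Put $L=N+\beta+2$ and $W=sL+(s+a)N$. When $N$ is replaced by $N+2$, the two estimators change by
$$-\frac{W\,J_\Theta(s,N)}{N\{(s+a)^2+L^2\}J_\Theta(s+a,L)}\qquad\text{and}\qquad-\frac{W\,J_{i\mathbb R}(-s-a,-L)}{L(s^2+N^2)J_{i\mathbb R}(-s,-N)} \tag{14}$$
respectively. The classical beta integrals give, up to absolute constants,
$$J_\Theta(s,K)\propto\frac{2^{-K}\Gamma(K+1)}{|\Gamma(1+\frac{K+is}2)|^2},\qquad J_{i\mathbb R}(-s,-K)\propto\frac{2^K|\Gamma(\frac{K+is}2)|^2}{\Gamma(K)} .$$
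Thus $(s^2+K^2)J_\Theta(s,K)J_{i\mathbb R}(-s,-K)/K$ is constant, and the two expressions in (14) are equal.

The difference between the estimators is therefore unchanged by $N\mapsto N+2$. For fixed $s$, both tend to $f(0)$ as $N\to\infty$, by Laplace's method. Hence the difference is zero. $\square$

## Appendix D. Proofs for the corollaries

**Proof of Corollaries 1 and 2.** By Theorem 2, it suffices to show that (A) holds whenever $\pi$ is conjugate and $f'=1/\pi$.

Fix $x\in M$, let $\theta_x$ maximize $\ell_x$, and put $\Lambda=\ell_x(\theta_x)-\ell_x$. By convexity, $|\tau|+|\psi(\tau)|\le C\{1+\Lambda(\theta)\}$ for all $\tau$ between $\theta_x$ and $\theta$. Hence
$$(1+|f|)\,\pi\le C'(1+|\mu-x|)\,e^{C'\Lambda}.$$
We have $|\mu-x|=|D\Lambda|$, and $\Lambda$ grows at least linearly. So the right side is integrable against $e^{-n\Lambda}d\theta$ for $n>C'$. $\square$

**Proof of Corollary 3.** Here $H=v_i\det(\partial\mu/\partial z)$. From $\mu=z-\frac12V(z)v+O(|v|^2)$, we get
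$$H=v_i\Big\{1-\frac12\sum_{k,l}v_l\,\partial_kV_{kl}(z)+O(|v|^2)\Big\}.$$
Formula (3) now gives $B_1$ and $B_2$.

Suppose that $V$ is quadratic. The operator $v^\top\partial_\theta=(Vv)^\top\partial_\mu$ raises the degree of a polynomial in $\mu$ by at most one. Hence, in the series
$$z\sim\sum_{j\ge0}\frac{(v^\top\partial_\theta)^j\mu}{(j+1)!},$$
the terms of degree $j$ in $v$ have degree at most $j+1$ in $\mu$. This property is preserved under composition of such series. By successive substitution, it also holds for the inverse series expressing $\mu$ in terms of $z$.

Consequently, the terms of degree $j$ in $v$ of $\det(\partial\mu/\partial z)$ have degree at most $j$ in $z$. Thus $\deg H_\alpha<|\alpha|$ for every $\alpha$, and Theorem 1 gives $r=\infty$. $\square$
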